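\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\eqdef{\stackrel{\rm def}{=}}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\den}[1]{[\![ #1 ]\!]}
\def\qed{\hfill$\Box$}
\def\A{\mathbf{A}}
\def\HT{\mathbf{HT}}
\def\EM{\mathit{EM}}
\def\AS{\mathit{AS}}
\def\ch{\mathit{ch}}
\def\atm{\mathit{at}}
\def\tp{\mathit{top}}
\def\fst{\mathit{first}}

\title{An Exact Characterisation of Disjunctive LPODs in Equilibrium Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Cabalar proved that the answer sets of a logic program with ordered disjunction (LPOD) are its equilibrium models, once $\times$ is read as a derived connective. He also showed that this fails for the disjunctive LPODs (DLPODs) of K\"arger, Lopes, Olmedilla and Polleres, whose heads nest $\times$ and $\vee$ freely. We extend his theorem to all finite propositional DLPODs. Each one is assigned a formula of polynomial size whose equilibrium models yield exactly its answer sets, also after adding facts. For an LPOD, the formula is equivalent to Cabalar's. New atoms are used only for rules that offer a choice between lower-ranked atoms and have a lower-ranked atom on a positive cycle. All other choices are resolved by expressing Hall's matching condition in the logic of Here-and-There. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, polynomial size requires new atoms as soon as cycles of length two are allowed. Finally, we determine the DLPODs for which Cabalar's direct reading is correct in every context.
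\end{abstract}

\section{Introduction}

In Answer Set Programming, the solutions of a problem are described as the answer sets~\cite{GL88} of a logic program. \emph{Logic Programs with Ordered Disjunction} (LPODs)~\cite{BNS04} add a way of ranking those solutions: a head $a\times b$ asks for $a$ and accepts $b$ as second best. An LPOD is first expanded into a family of \emph{split programs}, and their answer sets are then compared by a preference relation. \emph{Disjunctive LPODs} (DLPODs)~\cite{KLOP08} follow the same two steps, but admit any nesting of $\times$ and $\vee$ in the head, as in $\mathit{pub}\times(\mathit{cinema}\vee\mathit{tv})$.

Cabalar~\cite{Cab11} gave a logical account of the first step. He defined $F\times G$ as $F\vee(\neg F\wedge G)$ in the logic of \emph{Here-and-There} ($\HT$), and his main theorem identifies the answer sets of an LPOD with its models in \emph{Equilibrium Logic}~\cite{Pea97}. For DLPODs he refuted this identity and stated one inclusion, for heads in a normal form. Later work has treated nested preference statements~\cite{CN11}, encodings of preferred answer sets~\cite{LY18}, and a four-valued semantics~\cite{CRT21} together with its strong equivalence~\cite{CNR22}. When heads with both disjunctions are considered~\cite{CN11,CRT21}, they are given a new semantics. The original one can be encoded by writing a rule as the \emph{fork}~\cite{ACF19} of its options and applying the reduction in~\cite{ACF22}. However, this spends a new atom on every option, and a rule may have exponentially many options.

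In this paper we extend Cabalar's theorem to all finite propositional DLPODs under their original semantics. Like that theorem, ours is about the first step. We attach to each rule a \emph{width} $w$, the largest number of lower-ranked atoms among which it may have to choose. A rule is \emph{critical} if $w\geq 2$ and one of its lower-ranked atoms lies on a positive cycle. Our main result (Theorem~\ref{th:main}) captures the answer sets, under any additional facts, by a formula of polynomial size with $\lceil\log_2 w\rceil$ new atoms for each critical rule and none for the others. Thus, for programs without critical rules, the answer sets are literally the equilibrium models of a small formula over the same signature. This class contains all LPODs, all disjunctive programs and all DLPODs without positive cycles. The idea is that, away from cycles, making the choices amounts to matching atoms with rules. Hall's theorem turns the existence of a matching into a condition on all subsets of the model, and the minimisation of Equilibrium Logic can test such a condition.

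We also show that two limitations of this result are necessary. New atoms cannot be avoided at polynomial size for all programs with critical rules, unless the polynomial hierarchy collapses. And if arbitrary rules may be added, and not only facts, a single rule of width $w$ needs $\lceil\log_2 w\rceil$ new atoms.

Section~\ref{sec:prel} fixes the definitions and the results we rely on. Section~\ref{sec:char} builds the characterisation and ends with the main theorem. Section~\ref{sec:lim} proves the lower bounds and compares the split semantics with the direct reading in $\HT$. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

Formulas are built from atoms with $\bot,\wedge,\vee,\rightarrow$. We write $\neg F$ for $F\rightarrow\bot$, $\top$ for $\neg\bot$, and $G\leftarrow F$ for $F\rightarrow G$. Theories are finite and are identified with their conjunctions. An \emph{interpretation} is a pair $\tuple{H,T}$ of sets of atoms with $H\subseteq T$. It satisfies an atom $p$ when $p\in H$, and treats $\bot,\wedge,\vee$ as usual. It satisfies $F\rightarrow G$ when $T\models F\rightarrow G$ classically and, in addition, $\tuple{H,T}\not\models F$ or $\tuple{H,T}\models G$. We put
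\[
\den{\Gamma}_T\eqdef\{H\subseteq T\mid\tuple{H,T}\models\Gamma\},\qquad
\EM(\Gamma)\eqdef\{T\mid\den{\Gamma}_T=\{T\}\}.
\]
The \emph{equilibrium models} of $\Gamma$ are the pairs $\tuple{T,T}$ with $T\in\EM(\Gamma)$. For disjunctive programs, $\EM$ is the set of answer sets~\cite{Pea97,LPV01}. Equivalence in $\HT$ is written $\equiv_s$.

We use two standard facts without mention. First, $\den{\Gamma}_T\neq\emptyset$ iff $T\in\den{\Gamma}_T$ iff $T\models\Gamma$. Second, $\tuple{H,T}\models\neg F$ iff $T\models\neg F$; in particular, $\neg\neg F$ just tests $F$ in $T$. The definition of $\EM$ also gives:
\begin{equation}\label{f:shrink}
\text{if } T\in\EM(\Gamma\cup\Delta)\text{ and } T\in\den{\Gamma'}_T\subseteq\den{\Gamma}_T,
\text{ then } T\in\EM(\Gamma'\cup\Delta).
\end{equation}
Inside a formula, $F\times G$ stands for $F\vee(\neg F\wedge G)$. Hence
\begin{equation}\label{f:times}
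\den{F\times G}_T=\den{F}_T\ \text{ if }T\models F,\qquad
\den{F\times G}_T=\den{G}_T\ \text{ otherwise.}
\end{equation}

\subsection{Disjunctive LPODs}

We use the semantics of~\cite{KLOP08}, as presented in~\cite{Cab11}. Fix a finite signature $\Sigma$. A \emph{term} is built from atoms of $\Sigma$ with $\vee$ and $\times$. A \emph{rule} $r$ has the form $F_r\leftarrow B_r$, where $F_r$ is a term or $\bot$, and $B_r$ is a conjunction of literals. The set of unnegated atoms in $B_r$ is $B_r^+$. A \emph{DLPOD} is a finite set of rules; we count $\Sigma$ as part of its size. An \emph{LPOD rule} is a rule without $\vee$, and an \emph{LPOD} is a DLPOD made of such rules.

The \emph{chains} of a head form a multiset of lists of atoms. The head $\bot$ has no chain, an atom $p$ has the single chain $(p)$, and
\[
\ch(F\vee G)\eqdef\ch(F)\uplus\ch(G),\qquad
\ch(F\times G)\eqdef\{\A\A'\mid \A\in\ch(F),\ \A'\in\ch(G)\}.
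\]
In~\cite{KLOP08}, a head is rewritten into a disjunction of ordered disjunctions of atoms, using associativity of $\times$ and distributing $\times$ over $\vee$ on both sides. These steps preserve $\ch$, so the disjuncts of this normal form are exactly the chains.

An \emph{option} of $r$ is obtained by fixing a position $k_\A$ in every chain $\A$ of $F_r$. It is the disjunctive rule
\[
\bigvee_{\A}\A[k_\A]\ \leftarrow\ B_r\wedge\bigwedge_{\A}\ \bigwedge_{j<k_\A}\neg\A[j].
\]
A \emph{split program} of $P$ replaces each rule by one of its options. For a theory $\Delta$ over $\Sigma$, called the \emph{context}, let $\AS(P,\Delta)$ be the union of the sets $\EM(P'\cup\Delta)$ over all split programs $P'$ of $P$. The \emph{answer sets} of $P$ are the members of $\AS(P,\emptyset)$. For a set of facts $X\subseteq\Sigma$, the answer sets of $P\cup X$ are the members of $\AS(P,X)$.

\begin{theorem}[From~\cite{Cab11}]\label{th:cab}
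Every LPOD $P$ satisfies $\AS(P,\emptyset)=\EM(P)$.\qed
\end{theorem}

\begin{example}[From~\cite{Cab11}]\label{ex1}
The rule $a\times(b\vee c)$ together with the fact $c$ has the answer sets $\{a,c\}$, $\{c\}$ and $\{b,c\}$. Only the first two are equilibrium models.\qed
\end{example}

\subsection{Matchings and Counting}

\begin{theorem}[From~\cite{Hal35}]\label{th:hall}
A finite bipartite graph has a matching that covers its left side iff every set $Y$ of left vertices has at least $|Y|$ neighbours.\qed
\end{theorem}

Unfolding an output of a sorting network of logarithmic depth gives the following.

\begin{theorem}[From~\cite{AKS83}]
For all $m,j\geq0$ one can build, in time polynomial in $m+j$, a formula $\Theta_j(x_1,\dots,x_m)$ that uses only $\wedge,\vee,\top,\bot$ and is true iff at most $j$ of the $x_i$ are false.\qed
\end{theorem}

Only these connectives occur, so $\tuple{H,T}$ satisfies $\Theta_j(G_1,\dots,G_m)$ iff it fails to satisfy at most $j$ of the formulas $G_i$.

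\section{Capturing the Answer Sets of a DLPOD}\label{sec:char}

We begin by showing that, once $T$ is fixed, very few options matter. Let $\atm(F)$ be the set of atoms of a head $F$, and let $\tp(F)$ be the set of atoms that start a chain. The members of $\atm(F_r)\setminus\tp(F_r)$ are the \emph{lower atoms} of $r$. Let $\fst_T(F)$ collect, from each chain that meets $T$, its leftmost atom in $T$.

\begin{definition}[Candidates and width]
The set of \emph{candidates} of a rule $r$ in $T\subseteq\Sigma$ is
\[
C_T(r)\eqdef
\begin{cases}
\fst_T(F_r)\setminus B_r^+ & \text{if } T\models B_r \text{ and } T\cap\tp(F_r)=\emptyset,\\
\emptyset & \text{otherwise.}
\end{cases}
\]
The \emph{width} of $r$ is $w(r)\eqdef\max(1,\max_T|C_T(r)|)$.\qed
\end{definition}

Candidates are lower atoms that belong to $T$. LPOD rules and rules without $\times$ have width one, whereas $a\times(b\vee c)$ has width two.

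With $t_r\eqdef\bigvee\tp(F_r)$, the \emph{core} of $r$ is the formula
\[
r^0\eqdef\Big(B_r\rightarrow\neg\neg\bigvee\atm(F_r)\Big)\wedge\big(B_r\wedge\neg\neg t_r\rightarrow t_r\big).
\]
It is classically equivalent to $r$. When $T$ is clear and $W$ is a set of atoms, we write
\[
N_r(W)\eqdef\{H\subseteq T\mid B_r^+\not\subseteq H\text{ or }H\cap W\neq\emptyset\}.
\]
This family depends only on $W\cap T$ and grows with it. If $T\models r$, then $\den{r^0}_T$ is $N_r(\tp(F_r))$ when $T\models B_r\wedge t_r$, and is $2^T$ otherwise. Likewise, if $T$ satisfies an option $o$ of $r$ with head atoms $W$, then $\den{o}_T$ is $N_r(W)$ when $T$ satisfies the body of $o$, and is $2^T$ otherwise.

A \emph{selection} for $T$ is a partial function $\sigma$ on $P$ with $\sigma(r)\in C_T(r)$, much like the head selections of~\cite{SE19}. It determines the theory
\[
P_\sigma\eqdef\{r^0\mid r\in P\}\cup\{\sigma(r)\leftarrow B_r\mid\sigma(r)\text{ is defined}\}.
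\]

\begin{lemma}\label{lem:sel}
$T\in\AS(P,\Delta)$ iff $T\in\EM(P_\sigma\cup\Delta)$ for some selection $\sigma$ for $T$.
\end{lemma}
\begin{proof}
Call \emph{variants} of $r$ the formulas $r^0$ and $r^0\wedge(p\leftarrow B_r)$ with $p\in C_T(r)$. By \eqref{f:shrink}, it suffices to prove two claims for every rule $r$:
\begin{itemize}
\item[(i)] for each option $o$ true in $T$, some variant $v$ has $T\in\den{v}_T\subseteq\den{o}_T$;
\item[(ii)] for each variant $v$ true in $T$, some option $o$ has $T\in\den{o}_T\subseteq\den{v}_T$.
\end{itemize}
If $T\not\models r$, then $T$ falsifies all options and variants, so assume $T\models r$. If $T\not\models B_r$, all the families involved are $2^T$. Two cases remain.

Suppose $T\models B_r\wedge t_r$. The only variant is $r^0$. Its family $N_r(\tp(F_r))$ is also that of the option with all $k_\A=1$, which gives (ii). If the body of an option holds in $T$, then $k_\A=1$ whenever $\A[1]\in T$, so its head contains $T\cap\tp(F_r)$. Every other option has the family $2^T$. This gives (i).

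Suppose $T\models B_r\wedge\neg t_r$. Then $\fst_T(F_r)\neq\emptyset$. The families of the variants are $2^T$ and the $N_r(\{p\})$ with $p\in\fst_T(F_r)$; note that $N_r(\{p\})=2^T$ if $p\in B_r^+$. Given such a $p$, take a chain whose leftmost atom in $T$ is $p$. Choose that position in it, and position $1$ in all other chains. The body of this option holds in $T$, and $p$ is its only head atom in $T$. So its family is $N_r(\{p\})$, which gives (ii). For (i), take $v=r^0$ if the body of $o$ is false in $T$. Otherwise some head atom $p=\A[k_\A]$ of $o$ is in $T$ and no earlier atom of $\A$ is. Then $p\in\fst_T(F_r)$ and $N_r(\{p\})\subseteq\den{o}_T$.\qed
\end{proof}

A head may have exponentially many chains, but its candidates can be recognised without listing them.

\begin{lemma}\label{lem:cand}
For each rule $r$ and atom $p$ one can build in polynomial time a formula $c_{r,p}$ such that $T\models c_{r,p}$ iff $p\in C_T(r)$.
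\end{lemma}
\begin{proof}
For an atom $q$, let $\mathit{skip}(q)=\neg q$, and let $\mathit{hit}(q)$ be $p$ if $q=p$ and $\bot$ otherwise. Put
\begin{align*}
\mathit{skip}(F\vee G)&=\mathit{skip}(F)\vee\mathit{skip}(G), &
\mathit{hit}(F\vee G)&=\mathit{hit}(F)\vee\mathit{hit}(G),\\
\mathit{skip}(F\times G)&=\mathit{skip}(F)\wedge\mathit{skip}(G), &
\mathit{hit}(F\times G)&=\mathit{hit}(F)\vee(\mathit{skip}(F)\wedge\mathit{hit}(G)).
\end{align*}
By induction, $T\models\mathit{skip}(F)$ iff some chain of $F$ avoids $T$, and $T\models\mathit{hit}(F)$ iff $p\in\fst_T(F)$. These formulas have linear and at most quadratic size, respectively. Let $c_{r,p}$ be $\bot$ if $F_r=\bot$ or $p\in B_r^+$, and $B_r\wedge\neg t_r\wedge\mathit{hit}(F_r)$ otherwise.\qed
\end{proof}

\subsection{A Rule-by-Rule Translation}

A first way to make a selection is to guess it. Give each rule $r$ its own set $S_r$ of $k_r=\lceil\log_2w(r)\rceil$ new atoms, and order $\Sigma$ linearly. For $0\leq j<2^{k_r}$, let $\mathit{code}_{r,j}$ be the conjunction of literals over $S_r$ that spells $j$ in binary. Let $\mathit{rank}_{r,p,j}$ say that exactly $j$ of the formulas $c_{r,q}$ with $q<p$ are true. We can take $\Theta_j\wedge\neg\Theta_{j-1}$ applied to their negations, with $\Theta_{-1}=\bot$. Then
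\[
d_{r,p}\eqdef c_{r,p}\wedge\bigvee_{j<2^{k_r}}(\mathit{code}_{r,j}\wedge\mathit{rank}_{r,p,j})
\]
says that $p$ is the candidate whose number is written in $S_r$.

We will guess only for the rules in some set $R\subseteq P$. Let $S_R=\bigcup_{r\in R}S_r$, and let $e_{r,p}$ be $d_{r,p}$ if $r\in R$ and $c_{r,p}$ otherwise. Define
\[
\gamma_r\eqdef r^0\wedge\bigwedge_{p\in\Sigma}(B_r\wedge\neg\neg e_{r,p}\rightarrow p),\qquad
\Gamma_R\eqdef\bigwedge_{r\in P}\gamma_r,\qquad
\chi_R\eqdef\bigwedge_{s\in S_R}(s\vee\neg s).
\]
All these formulas have polynomial size. For $U=T\cup Z$ with $T\subseteq\Sigma$ and $Z\subseteq S_R$, let $E_U(r)=\{p\mid U\models e_{r,p}\}$ and
\[
Q_U\eqdef\{r^0\mid r\in P\}\cup\{p\leftarrow B_r\mid r\in P,\ p\in E_U(r)\}.
\]
The following properties are immediate from the construction.
\begin{itemize}
\item[(E1)] If $r\notin R$, then $E_U(r)=C_T(r)$. If $r\in R$, then $E_U(r)$ is a subset of $C_T(r)$ with at most one element. In particular, $T\models Q_U$ iff $T\models P$.
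\item[(E2)] For each selection $\sigma$ for $T$, there is a $Z$ such that $\sigma(r)\in E_U(r)$ wherever $\sigma$ is defined, and hence $P_\sigma\subseteq Q_U$. This uses $2^{k_r}\geq w(r)$.
\item[(E3)] $\den{\chi_R}_U=\{H\cup Z\mid H\subseteq T\}$. For $H\subseteq T$, we have $H\cup Z\in\den{\Gamma_R}_U$ iff $H\in\den{Q_U}_T$.
\end{itemize}

We say that a theory $\Gamma$, possibly with new atoms, \emph{represents} $P$ if
\begin{equation}\label{f:rep}
\AS(P,\Delta)=\{U\cap\Sigma\mid U\in\EM(\Gamma\cup\Delta)\}
\end{equation}
for every theory $\Delta$ over $\Sigma$.

\begin{proposition}\label{prop:mod}
Every DLPOD $P$ is represented by $\chi_P\wedge\Gamma_P$. Moreover, for any $R$, each LPOD rule $r\in P$ satisfies $\gamma_r\equiv_s r$.
\end{proposition}
\begin{proof}
Take $R=P$. By (E3), $U\in\EM(\chi_P\wedge\Gamma_P\wedge\Delta)$ iff $T\in\EM(Q_U\cup\Delta)$. By (E1), $Q_U$ has the form $P_\sigma$, so this implies $T\in\AS(P,\Delta)$ by Lemma~\ref{lem:sel}. The converse follows from Lemma~\ref{lem:sel}, (E2) and \eqref{f:shrink}.

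Now let $r$ be an LPOD rule, so that $S_r=\emptyset$. The families $\den{r}_T$ and $\den{\gamma_r}_T$ are both empty if $T\not\models r$, and both $2^T$ if $T\not\models B_r$. Otherwise the only chain of $r$ has a leftmost atom $p$ in $T$. Then $\den{r}_T=N_r(\{p\})$ by \eqref{f:times}. The same holds for $\gamma_r$, through the core if $p$ starts the chain and through the remaining conjuncts if it does not.\qed
\end{proof}

\subsection{Replacing Guesses by a Matching Condition}

If $r\notin R$, then $\gamma_r$ derives all the candidates of $r$ at once, although a selection may pick only one. We now correct this excess without new atoms.

The \emph{dependency graph} of $P$ has the vertex set $\Sigma$, and an edge from $q$ to $p\neq q$ whenever $q\in B_r^+$ and $p\in\atm(F_r)$ for some $r\in P$. An atom is \emph{cyclic} if it lies on a directed cycle.

\begin{definition}[Critical rule]
A rule $r\in P$ is \emph{critical} if $w(r)\geq2$ and some lower atom of $r$ is cyclic.\qed
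\end{definition}

For the rest of this section, $R$ is the set of rules that have a cyclic lower atom. Since $S_r=\emptyset$ when $w(r)=1$, only the critical rules contribute to $S_R$.

We say that $r$ \emph{supports} $p\in\Sigma$ in $U$ when $U$ satisfies the formula $\mathit{sup}_{r,p}$ defined as follows. If $p\in\tp(F_r)\setminus B_r^+$, then
\[
\mathit{sup}_{r,p}\eqdef B_r\wedge p\wedge\bigwedge_{q\in\tp(F_r)\setminus\{p\}}\neg q,
\]
and otherwise $\mathit{sup}_{r,p}\eqdef e_{r,p}$. As candidates are lower atoms, $r$ supports $p$ iff
\begin{equation}\label{f:sup}
p\in E_U(r),\quad\text{or}\quad T\models B_r,\ \ p\notin B_r^+\ \text{ and }\ T\cap\tp(F_r)=\{p\}.
\end{equation}
Let $\mathbf{u}$ be the list of formulas $u_r$ for $r\in P$, and $\mathbf{v}$ the list of formulas $v_p$ for $p\in\Sigma$, where
\[
u_r\eqdef\bigwedge_{p\in\Sigma}(\neg\neg\mathit{sup}_{r,p}\rightarrow p),\qquad v_p\eqdef p\vee\neg p.
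\]
Let $\Lambda$ be the conjunction of the $\gamma_r$ for the LPOD rules $r$ of $P$. Our characterisation is the formula $\Phi_P$ given by
\begin{align*}
\Psi&\eqdef\bigwedge_{j=1}^{|\Sigma|}\big(\Theta_j(\mathbf{v})\rightarrow\Theta_{j-1}(\mathbf{u})\big),\\
\Phi_P&\eqdef\chi_R\wedge\neg\neg\Gamma_R\wedge\big(\Gamma_R\vee(\Lambda\wedge\Psi)\big).
\end{align*}

\begin{lemma}\label{lem:match}
Let $X,T\subseteq\Sigma$, $Z\subseteq S_R$ and $U=T\cup Z$. Then $U\in\EM(\Phi_P\cup X)$ iff both of the following hold:
\begin{itemize}
\item[(a)] $T\in\EM(Q_U\cup X)$;
\item[(b)] there is an injective map $\mu:T\setminus X\rightarrow P$ such that $\mu(p)$ supports $p$ in $U$ for every $p$.
\end{itemize}
\end{lemma}
\begin{proof}
Both sides imply $X\subseteq T$ and $T\models P$, so assume this. By (E3), $\den{\Phi_P\cup X}_U$ consists of the sets $H\cup Z$ with $X\subseteq H\subseteq T$ such that $\tuple{H\cup Z,U}$ satisfies $\Gamma_R$ or $\Lambda\wedge\Psi$. The set $U$ is one of them. Condition (a) says that no $H\neq T$ qualifies through $\Gamma_R$. We show that (b) says the same about $\Lambda\wedge\Psi$.

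For $Y\subseteq T\setminus X$, let $n(Y)$ be the number of rules that support some atom of $Y$, and call $Y$ \emph{deficient} if $n(Y)<|Y|$. By Theorem~\ref{th:hall}, (b) holds iff no $Y$ is deficient.

Take $Y\neq\emptyset$ and $H=T\setminus Y$. The interpretation $\tuple{H\cup Z,U}$ fails $v_p$ iff $p\in Y$. Supported atoms belong to $T$, so $U$ classically satisfies every $u_r$, and the interpretation fails $u_r$ iff $r$ supports an atom of $Y$. In particular, the consequents in $\Psi$ are classically true in $U$. Therefore $\tuple{H\cup Z,U}\models\Psi$ iff $n(Y)\leq j-1$ for all $j$ with $|Y|\leq j\leq|\Sigma|$, that is, iff $Y$ is deficient.

It remains to see that $\Lambda$ is also satisfied when $Y$ is a minimal deficient set. Suppose that $\gamma_r$ fails for an LPOD rule $r$. Then $T\models B_r$, $B_r^+\subseteq H$, and the leftmost atom $p$ of its chain in $T$ belongs to $Y$. By \eqref{f:sup}, $r$ supports $p$ and no other atom. Hence $n(Y\setminus\{p\})\leq n(Y)-1<|Y|-1$, against minimality.\qed
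\end{proof}

\begin{theorem}[main theorem]\label{th:main}
Let $P$ be a DLPOD over $\Sigma$. The formula $\Phi_P$ has size polynomial in that of $P$, and its number of new atoms is the sum of $\lceil\log_2w(r)\rceil$ over the critical rules $r$. For all $X,T\subseteq\Sigma$:
\begin{enumerate}
\item $T$ is an answer set of $P\cup X$ iff $T=U\cap\Sigma$ for some equilibrium model $\tuple{U,U}$ of $\Phi_P\cup X$.
\item If $P$ has no critical rule, then $T$ is an answer set of $P\cup X$ iff $\tuple{T,T}$ is an equilibrium model of $\Phi_P\cup X$.
\item If $P$ is an LPOD, then $\Phi_P\equiv_s P$.
\end{enumerate}
\end{theorem}
\begin{proof}
The size and the number of atoms follow from the construction. Item~2 is item~1 with $S_R=\emptyset$. For an LPOD, $\chi_R=\top$ and $\Lambda=\Gamma_R$, so $\Phi_P\equiv_s\Gamma_R\equiv_s P$ by Proposition~\ref{prop:mod}. We prove item~1.

From left to right, Lemma~\ref{lem:sel} gives a selection $\sigma$ with $T\in\EM(P_\sigma\cup X)$. Choose $Z$ as in (E2). Condition (a) of Lemma~\ref{lem:match} follows from \eqref{f:shrink}. For $p\in T\setminus X$, the interpretation $\tuple{T\setminus\{p\},T}$ fails some formula of $P_\sigma$. Let $\mu(p)$ be a rule $r$ that contributes such a formula. If the formula is $r^0$, then $T\models B_r$, $p\notin B_r^+$ and $T\cap\tp(F_r)=\{p\}$. Otherwise $p=\sigma(r)\in E_U(r)$ and $T\cap\tp(F_r)=\emptyset$. In both cases $r$ supports $p$. The two cases exclude each other, and in each of them $r$ determines $p$. So $\mu$ is injective, (b) holds, and $U\in\EM(\Phi_P\cup X)$.

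From right to left, assume (a) and (b). Define a selection by $\sigma(r)=p$ in the following two cases, leaving it undefined elsewhere:
\[
r\in R\text{ and }E_U(r)=\{p\};\qquad r\notin R,\ r=\mu(p)\text{ and }p\in C_T(r).
\]
It is well defined because $\mu$ is injective. We have $P_\sigma\subseteq Q_U$, and so $T\models P_\sigma\cup X$. We also have
\begin{equation}\label{f:single}
T\setminus\{p\}\notin\den{P_\sigma}_T\qquad\text{for every }p\in T\setminus X.
\end{equation}
Indeed, $r=\mu(p)$ supports $p$. In the first case of \eqref{f:sup}, $\sigma(r)=p$ and the formula $p\leftarrow B_r$ fails. In the second case, $r^0$ fails.

Suppose that $H\in\den{P_\sigma\cup X}_T$ and $H\neq T$. Order the strongly connected components of the dependency graph so that edges between different components go forwards. Let $K$ be the first component that meets $T\setminus H$, and let $Y=K\cap(T\setminus H)$.

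We claim that $T\setminus Y\in\den{P_\sigma\cup X}_T$. Clearly $X\subseteq H\subseteq T\setminus Y$. A formula contributed to $P_\sigma$ by a rule $r$ has the family $2^T$ or a family $N_r(W)$, where $W\subseteq\atm(F_r)$ meets $T$. If $T\setminus Y\notin N_r(W)$, then $B_r^+\subseteq T\setminus Y$ and $W\cap T\subseteq Y$. Since $H\in N_r(W)$ and $H\cap W=\emptyset$, some $q\in B_r^+$ is outside $H$. This $q$ lies in $T\setminus H$ but not in $Y$, so $q\notin K$. Yet there is an edge from $q$ to an atom of $W\cap T\subseteq K$. This contradicts the choice of $K$ and proves the claim.

By (a), the interpretation $\tuple{T\setminus Y,T}$ must then fail a formula of $Q_U\setminus P_\sigma$. That formula is $p\leftarrow B_r$ for some $r\notin R$ and $p\in C_T(r)\cap Y$. Now $p$ is a lower atom of a rule outside $R$, so it is not cyclic. Thus $K=Y=\{p\}$, and the claim contradicts \eqref{f:single}. We conclude that $T\in\EM(P_\sigma\cup X)$, and Lemma~\ref{lem:sel} finishes the proof.\qed
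\end{proof}

Theorem~\ref{th:cab} is the special case given by items 2 and 3 with $X=\emptyset$.

\begin{example}
Let $P$ consist of the rule $a\times(b\vee c)$, so that $R=\emptyset$, and let $T=\{b,c\}$. The formula $\Gamma_\emptyset$ derives both candidates. With no facts, $\{b,c\}$ is deficient, since one rule supports both atoms. Hence $\tuple{\emptyset,T}\models\Phi_P$ and $T$ is rejected. After adding the fact $c$, only $b$ has to be matched, and $T$ is accepted. This is the answer set that the direct reading misses in Example~\ref{ex1}.\qed
\end{example}

Given the widths of the rules in $R$, the formula $\Phi_P$ can be built in polynomial time. Correctness only needs $2^{k_r}\geq w(r)$, so an upper bound may be used instead, at the price of more new atoms. For $r\in R$, the smaller of the number of chains and the number of lower atoms is such a bound. It is easy to compute and equals one on LPOD rules.

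\section{Limits of the Characterisation}\label{sec:lim}

Theorem~\ref{th:main} uses new atoms for critical rules, and its contexts are sets of facts. We first show that new atoms are needed already for the shortest cycles. The passage from hardness to size follows the method of~\cite{CDLS00}. Recall that $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ collapses the polynomial hierarchy~\cite{Yap83}.

\begin{theorem}\label{th:hard}
There are DLPODs $P_n$ of size polynomial in $n$, whose rules have width at most two and whose dependency graphs have strongly connected components of size at most two, with the following property. Suppose that the answer sets of each $P_n$ are the restrictions to its signature of the equilibrium models of a theory of size $n^{O(1)}$ with $O(\log n)$ new atoms. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
\end{theorem}
\begin{proof}
Let $n\geq3$ and consider all clauses $C$ on three distinct variables among $x_1,\dots,x_n$. An \emph{occurrence} $o=(C,i)$, with $i\in\{1,2,3\}$, refers to the $i$-th literal of $C$. We use atoms $f$, $a_C$, $\alpha_o$, $\beta_o$ and $m_o$, and write $[p,q]$ for $f\times(p\vee q)$. For each $C$, the program $P_n$ contains
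\[
[\beta_{C,1},\beta_{C,2}]\qquad[\beta_{C,2},\beta_{C,3}]\qquad a_C\times\beta_{C,1}\qquad
\beta_{C,i}\leftarrow\alpha_{C,i}\quad(i=1,2,3).
\]
Arrange the occurrences of each variable in a circle, and let $o^-$ be the predecessor of $o$. For each $o$, add the rules
\[
\rho_o^1:\ [\alpha_o,m_o]\leftarrow B_o^1\qquad\qquad\rho_o^0:\ [\alpha_o,m_{o^-}]\leftarrow B_o^0.
\]
Here $B_o^b$ is $\top$ if giving the value $b$ to the variable makes the literal at $o$ true, and is $\beta_o$ otherwise. All widths are at most two. No $m_o$ occurs in a body, so the only components with more than one atom are the sets $\{\alpha_o,\beta_o\}$.

For a set of clauses $\varphi$, let $T_\varphi$ consist of all $\alpha_o,\beta_o,m_o$ and the $a_C$ with $C\in\varphi$. It satisfies $P_n$. By \eqref{f:shrink}, we may assume in Lemma~\ref{lem:sel} that every rule with candidates selects one. So $T_\varphi$ is an answer set iff we can replace each head $[p,q]$ by $p$ or by $q$ in such a way that all of $T_\varphi$ is derivable. The derivation may use the resulting rules, the rules $\beta_o\leftarrow\alpha_o$, the facts $a_C$ for $C\in\varphi$, and the facts $\beta_{C,1}$ for $C\notin\varphi$. We show that this is possible iff $\varphi$ is satisfiable.

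Fix a variable with $k$ occurrences. Its $2k$ atoms $\alpha_o,m_o$ can only be derived by its $2k$ rules $\rho_o^b$, so a successful choice matches these atoms and rules perfectly. Their incidence graph is a single cycle. It has two perfect matchings $M_0$ and $M_1$, where $M_b$ assigns $\rho_o^b$ to $\alpha_o$ for every $o$.

Given a successful choice, give each variable the value $b$ of its matching. Let $C\in\varphi$. One of its three atoms $\beta_o$ is chosen by neither of the two rules $[\beta_{C,i},\beta_{C,i+1}]$, so it can only be derived from $\alpha_o$. In turn, $\alpha_o$ can only be derived by $\rho_o^b$. Hence $B_o^b\neq\beta_o$, and the literal at $o$ is true.

Conversely, take the matchings given by a satisfying assignment. For every $C$, one of its atoms $\beta_o$ is derivable. If $C\notin\varphi$, it is the fact $\beta_{C,1}$. If $C\in\varphi$, take an occurrence $o$ of a true literal, for which $\alpha_o$ has become a fact. The two rules $[\beta_{C,i},\beta_{C,i+1}]$ can always supply the other two atoms. Once all the $\beta_o$ are derived, the matchings derive all the $\alpha_o$ and $m_o$.

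Finally, checking an equilibrium model is in coNP, and $T_\varphi$ has polynomially many extensions by $O(\log n)$ new atoms. With the theory for $P_n$ as advice, the satisfiability of $\varphi$ is thus a disjunction of polynomially many coNP conditions. So 3SAT is in $\mathrm{coNP/poly}$.\qed
\end{proof}

For contexts beyond facts the obstacle is unconditional, and Proposition~\ref{prop:mod} is optimal on every single rule.

\begin{proposition}\label{prop:low}
Let $P=\{r\}$. If $\Gamma$ satisfies \eqref{f:rep} for all positive normal programs $\Delta$ over $\Sigma$, then $\Gamma$ has at least $\lceil\log_2w(r)\rceil$ new atoms.
\end{proposition}
\begin{proof}
Assume $w(r)\geq2$ and take $T$ with $|C_T(r)|=w(r)$. For nonempty $Y\subseteq C_T(r)$, let $\Delta_Y$ consist of the facts $B_r^+$ and the rules $x\leftarrow\bigwedge Y$ for $x\in T$. Then
\[
\den{\Delta_Y}_T=\{T\}\cup\{H\mid B_r^+\subseteq H\subseteq T,\ Y\not\subseteq H\}.
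\]
Selecting a candidate $p$ shows that $T\in\AS(P,\Delta_{\{p\}})$. So $T\cup Z_p\in\EM(\Gamma\cup\Delta_{\{p\}})$ for some set $Z_p$ of new atoms. Suppose $Z_p=Z_q$ with $p\neq q$. As $\den{\Delta_{\{p,q\}}}_T=\den{\Delta_{\{p\}}}_T\cup\den{\Delta_{\{q\}}}_T$, we get $T\cup Z_p\in\EM(\Gamma\cup\Delta_{\{p,q\}})$, and so $T\in\AS(P,\Delta_{\{p,q\}})$. But for any selection $\sigma$, the set formed by $B_r^+$ and the selected atom, if any, misses $p$ or $q$ and belongs to $\den{P_\sigma\cup\Delta_{\{p,q\}}}_T$. This contradicts Lemma~\ref{lem:sel}. Hence the $w(r)$ sets $Z_p$ are distinct.\qed
\end{proof}

\subsection{Comparison}

We now ask when the direct reading of~\cite{Cab11} is correct in every context, that is, when $P$ represents itself. Write $P^+$ for $\Gamma_\emptyset$, the theory that derives all candidates. By (E1) and (E3),
\begin{equation}\label{f:plus}
\den{P^+}_T=\bigcap_\sigma\den{P_\sigma}_T,
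\end{equation}
where $\sigma$ ranges over the selections for $T$. Intersections of this kind come from the theory of forgetting~\cite{GKL16}. The first inclusion below was stated in~\cite{Cab11} for heads in normal form; here the heads are arbitrary.

\begin{theorem}\label{th:comp}
Let $P$ be a DLPOD.
\begin{enumerate}
\item $\EM(P\cup\Delta)\subseteq\AS(P,\Delta)\subseteq\EM(P^+\cup\Delta)$ for every context $\Delta$.
\item If a theory $\Gamma$ over $\Sigma$ represents $P$, then $\Gamma\equiv_sP^+$.
\item $P$ represents itself iff $P\equiv_sP^+$.
\end{enumerate}
\end{theorem}
\begin{proof}
The second inclusion of item~1 follows from Lemma~\ref{lem:sel}, \eqref{f:plus} and \eqref{f:shrink}. For the first, put $L_T(p)=\{p\}\cap T$ and $L_T(F\vee G)=L_T(F)\cup L_T(G)$, and let $L_T(F\times G)$ be $L_T(F)$ if $T\models F$ and $L_T(G)$ otherwise. Induction on terms, using \eqref{f:times}, gives
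\[
\den{F}_T=\{H\subseteq T\mid H\cap L_T(F)\neq\emptyset\},\qquad
T\cap\tp(F)\subseteq L_T(F)\subseteq\fst_T(F).
\]
Let $T\models r\wedge B_r$, so that $\den{r}_T=N_r(L_T(F_r))$. If $T\models t_r$, this family contains $\den{r^0}_T$. Otherwise it contains $N_r(\{p\})$ for any $p\in L_T(F_r)$, which is the family of a variant of $r$. Rules whose body is false in $T$ have the family $2^T$. So every model $T$ of $P$ has a selection with $T\in\den{P_\sigma}_T\subseteq\den{P}_T$, and we apply \eqref{f:shrink} and Lemma~\ref{lem:sel}.

For item~2 we use the contexts of~\cite{LPV01}. Given $H\subseteq T$, the program $\Delta=H\cup\{p\leftarrow q\mid p,q\in T\setminus H\}$ has $\den{\Delta}_T=\{H,T\}$. Taking $H=T$ shows that $\Gamma$ has the same classical models as $P$, and hence as $P^+$. For such a model $T$ and $H\neq T$, we have $H\in\den{\Gamma}_T$ iff $T\notin\EM(\Gamma\cup\Delta)$ iff $T\notin\AS(P,\Delta)$. By Lemma~\ref{lem:sel}, this holds iff $H\in\den{P_\sigma}_T$ for all $\sigma$, that is, iff $H\in\den{P^+}_T$.

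Item~3 follows from items 1 and 2.\qed
\end{proof}

For heads without repeated atoms, the answer can be read off the syntax. Below, $D$ and $D'$ are nonempty regular disjunctions of atoms and the $p_i$ are atoms. Terms are taken up to associativity of both operators and commutativity of $\vee$.

\begin{theorem}\label{th:heads}
Let $F$ be a term without repeated atoms, viewed as a program with one rule and an empty body.
\begin{enumerate}
\item If $F=D\times p_1\times\dots\times p_m$ with $m\geq0$, then $F$ represents itself.
\item If $F=D'\vee(D\times p_1\times\dots\times p_m)$ with $m\geq1$, then $F$ does not represent itself, but it is represented by $(D'\vee D)\times p_1\times\dots\times p_m$.
\item In all other cases, no theory over $\Sigma$ represents $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case~1, $L_T(F)$ is $T\cap\tp(F)$ when this set is nonempty. Otherwise it is $\fst_T(F)$, which then has at most one element. So $F\equiv_sF^+$, and Theorem~\ref{th:comp} applies.

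In case~2, $F$ has width one, so $F^+$ represents it by Proposition~\ref{prop:mod} and Theorem~\ref{th:comp}. The term $G=(D'\vee D)\times p_1\times\dots\times p_m$ has the same atoms, top atoms and candidates as $F$. Thus $F^+\equiv_sG^+\equiv_sG$. For an atom $q$ of $D'$, the interpretation $\tuple{\{p_1\},\{q,p_1\}}$ satisfies $F$ but not its core, so $F\not\equiv_sF^+$.

For case~3, by Proposition~\ref{prop:low} it suffices to show that width one forces one of the two forms. Since no atom is repeated, the right argument of any $\times$ contains only lower atoms. Two lower atoms $p,q$ cannot lie on different sides of a $\vee$: no chain would contain both, and so both would be candidates in $\{p,q\}$. Write $F$ as a regular disjunction of atoms and of products $G_1\times\dots\times G_l$, where $l\geq2$ and no $G_i$ is itself a product. It follows that there is at most one such product, and that $G_2,\dots,G_l$ are atoms. If $G_1$ contained $\times$, it would be $G\vee G'$ with a lower atom $p$ in, say, $G$. Both $p$ and $G_2$ would then be candidates in $\{p,G_2\}$, the latter through a chain that starts in $G'$. So $G_1$ is a regular disjunction of atoms.\qed
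\end{proof}

For instance, $a\vee(b\times c)$ behaves under the split semantics like the formula $(a\vee b)\times c$. On the other hand, no formula without new atoms represents $a\times(b\vee c)$. When $a$ is false, this head acts like the fork of $b$ and $c$, and forks are known not to be reducible to formulas in general~\cite{ACF19}.

Some ingredients of Theorem~\ref{th:main} also have close relatives. Injective maps from atoms to rules appear in the support graphs of Cabalar and Mu\~niz~\cite{CM24}, which were related to forks in~\cite{ACM25}. The argument with the first component is the usual one relating supported and stable models in the absence of cycles~\cite{Fag94}. It is also known that auxiliary atoms can be forgotten when only facts are added~\cite{GJK19}, through a model-based construction with no polynomial size bound. To our knowledge, the formula $\Psi$ and the resulting polynomial characterisation over the original signature are new.

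\section{Conclusions}\label{sec:conc}

We have extended the correspondence between answer sets and equilibrium models from LPODs to all finite propositional DLPODs. The translation has polynomial size, avoids the normal form, remains exact when facts are added, and agrees with Cabalar's on LPODs. It uses new atoms only for critical rules, and these atoms cannot be eliminated in general at polynomial size unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. We have also shown that the direct reading of $\times$ never produces a spurious answer set, and that it finds all of them in every context exactly when $P\equiv_sP^+$.

Two questions remain open. Theorem~\ref{th:hard} only excludes logarithmically many new atoms, whereas our translation spends at least one on each critical rule, so the exact trade-off between size and new atoms is not settled. The extension to programs with variables is also open, since $\Psi$ counts ground atoms and rules.

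\end{document}
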